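# Frequency Distributions, Entropy and Spectra from Block-Level Samples of Any Layout

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Database systems sample disk blocks, and the tuples of a block may be correlated in any way. We determine what this costs when estimating how often values occur. Consider a table of $N$ blocks with $b$ tuples each, where $N$ is large and $\ln b\le N^{1/8}$. Each block is read independently with probability $q\le 1/2$, and $q\ln N\ge4$.

We show that the entire sorted frequency distribution of a column can be estimated, on every layout, with expected $\ell_1$ error $O(1/(q\log N))$, and that this is optimal in the worst case. For $b\le N$, a uniform tuple sample of the same fraction improves the worst-case error by at most a constant factor. For entropy, the optimal error is $N^{-\Theta(q)}$.

For columns of unit vectors in any dimension, we estimate the normalized spectrum with $\ell_1$ error $O((q\log N)^{-1/3})$ and its entropy with error $O(1/(q\log N))$. We do not show that these last two rates are tight. In all four problems, however, vanishing worst-case error is possible exactly when $\omega(N/\log N)$ blocks are read in expectation.

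## 1. INTRODUCTION

Reading one tuple costs as much as reading its block, so database statistics are commonly built from block-level samples. Chaudhuri, Das and Srivastava [4] asked whether estimators developed for uniform samples can be made to work in this setting. For distinct values they proposed COLLAPSE, which counts a value once per sampled block. In their experiments it was nearly as accurate as uniform sampling.

The theory of uniform sampling has since gone far beyond distinct counts. A vanishing fraction of the tuples suffices to estimate the whole frequency distribution, including the part formed by values that were never sampled [11, 17]. These results use independence between tuples. In a block-level sample, the occurrences of a value arrive in chunks of unequal and unknown sizes, and different values share blocks. It is not evident that the phenomenon survives.

In this paper we show that it survives on every layout. Put $M=q\ln N$. For large $N$, $\ln b\le N^{1/8}$, $q\le1/2$ and $M\ge4$, we prove the following bounds on the best worst-case expected additive error. Constant factors are omitted.

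| Column | Statistic | Upper bound | Lower bound |
|---|---|---|---|
| Categorical | Sorted frequency distribution | $1/M$ | $1/M$ |
| Categorical | Entropy | $e^{-M/8}$ | $e^{-CM}$ |
| Unit vectors | Normalized spectrum | $M^{-1/3}$ | $1/M$ |
| Unit vectors | Entropy of the spectrum | $1/M$ | $e^{-CM}+\ln^{-3}N$ |

None of the bounds depends on the block size or the dimension. Uniform sampling of the $n=Nb$ tuples is the case of $n$ blocks of size one. By the first row, the worst layout therefore costs a factor $\Theta(\ln n/\ln N)$, which is constant for $b\le N$. For histogram bucket counts, in contrast, the worst layout multiplies the required sample size by $b$ [4].

Our first algorithm, THINCOLLAPSE, reduces the whole distribution to distinct counts of randomly thinned copies of the table. Our second algorithm, CAPWEIGHT, handles vector columns such as embeddings, where tuples can be similar without being equal. It replaces collapsing by a cap on the eigenvalues of each block.

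Section 2 discusses earlier work. Sections 3 and 4 treat categorical and vector columns. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. RELATED WORK

For block-level samples, [4] shows that COLLAPSE gives linear distinct-value estimators the bias they would have on a uniform sample of the collapsed table. It also strengthens the ratio-error lower bound of [3]. Our errors are additive, so those negative results do not apply. Andoni et al. [1] test distinctness, uniformity and identity with block reads. Narayanan et al. [13] obtain instance-optimal or nearly instance-optimal algorithms for means, histograms and quantiles. Eriksson [6] predicts the number of unseen species from dependent sets of bounded size. We know of no published result that recovers the sorted frequency distribution or the entropy of an arbitrary table from $o(N)$ blocks, uniformly in $b$.

For independent draws, the $n/\log n$ phenomenon is due to Valiant and Valiant [17], with sharp rates in [9, 10, 19]. The closest result is that of Jana, Polyanskiy and Wu [11], for $b=1$. They estimate the profile (the number of values of each multiplicity) with total variation error $O(1/M)$, by extrapolating a generating function. For $q\le1/2$, their lower bound matches when $q=\Omega(1/\sqrt{\log N})$. We allow arbitrary blocks, use a stronger metric, and close the gap for smaller $q$.

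Kong and Valiant [12] estimate bounded covariance spectra from sublinear samples when the vectors are linear images of vectors with independent coordinates. Bhattacharjee et al. [2] estimate each eigenvalue of a bounded-entry matrix to within $\epsilon n$ from a random principal submatrix. We bound the sum of the errors over all eigenvalues, for arbitrary unit vectors in arbitrary blocks.

Several of our tools are borrowed. Lemma 1 adapts the smoothed Good–Toulmin estimator of Orlitsky, Suresh and Wu [14]. Cohen [5] obtains Laplace transforms of frequencies from distinct counts in streams. Removing bias with complex noise is an old idea [16], as is representing linear functionals by probabilities on the complex plane [18]. The time-dependent norm in Lemma 5 is in the style of Gross [8]. Lemma 8 starts from a variant of Špalek's dual polynomial [15].

## 3. CATEGORICAL COLUMNS

### 3.1 Preliminaries

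The table has $N$ blocks of $b$ tuples, and $n=Nb$. Its contents and layout are arbitrary. Each block is sampled independently with probability $q\le1/2$, and $M=q\ln N$. Throughout, $N$ exceeds an absolute constant and $\ln b\le N^{1/8}$. The letters $c,C$ denote positive absolute constants. Cost is measured in block reads.

Write $\operatorname{sd}(F)=(E|F-EF|^2)^{1/2}$. We use the Efron–Stein inequality in the following form. If $F$ is a function of independent variables and $F_j$ does not depend on the $j$th one, then $\operatorname{sd}(F)^2\le\sum_jE|F-F_j|^2$.

#### 3.1.1 Error Metrics

Let $n_v$ be the multiplicity of value $v$. Let $\lambda_1\ge\dots\ge\lambda_n$ list these multiplicities, padded with zeros. The error of an estimate $\hat\lambda$ and the entropy of the column are

$$\operatorname{Err}(\hat\lambda)=\frac1n\sum_i|\hat\lambda_i-\lambda_i|,\qquad H=\sum_i\frac{\lambda_i}{n}\ln\frac n{\lambda_i}.$$

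An integer vector $\hat\lambda$ with sum $n$ describes a synthetic column. Up to renaming and reordering, that column differs from the true one in $n\operatorname{Err}(\hat\lambda)/2$ tuples. It therefore estimates, all at once, every function of $\lambda$ that changes by at most one when a tuple changes. Examples are the number of distinct values, the number of groups of size at least $k$, and the number of tuples covered by the $k$ most frequent values.

#### 3.1.2 Problem Formulation

Let $D_\lambda(x)=|\{i:\lambda_i>x\}|$. For sorted vectors, $\|\lambda-\lambda'\|_1=\int_0^\infty|D_\lambda-D_{\lambda'}|$.

To *round* a function $\hat D$, choose a sorted nonnegative vector $\hat\lambda$ of length and sum $n$ that minimizes $\int_0^n|D_{\hat\lambda}-\hat D|$. In this section its entries are required to be integers. By the triangle inequality,

$$\operatorname{Err}(\hat\lambda)\le\frac2n\int_0^n|\hat D-D_\lambda|.\tag{1}$$

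Both targets reduce to sums of the form $\sum_i g(\lambda_i/x)$ with $g(0)=0$. Substituting $y=\lambda_i/x$ in each term gives

$$\int_0^\infty\Big|\sum_ig(\lambda_i/x)-D_\lambda(x)\Big|dx\le n\,\varepsilon(g),\qquad \varepsilon(g):=\int_0^\infty\frac{|g(y)-\mathbf 1[y>1]|}{y^2}\,dy.\tag{2}$$

If $h$ is a fixed bounded function with $h(y)=y+O(y^2)$, the same substitution gives

$$\frac1n\int_0^{nN}\sum_ih(\lambda_i/x)\,dx=H+\ln N+c_h+O(1/N),\tag{3}$$

where $c_h=\int_0^\infty(h(y)-y\mathbf 1[y\le1])\,y^{-2}dy$.

### 3.2 Proposed Solution: THINCOLLAPSE

Treating the sample as uniform confuses a rare value concentrated in one block with a frequent value spread over many. COLLAPSE avoids this confusion, but discards the multiplicities that we want to estimate.

We recover them by thinning before collapsing. If each tuple survives independently with probability $1-e^{-s}$, the expected number of distinct values left in the table is

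$$\Phi(s)=\sum_v(1-e^{-sn_v}).$$

This function encodes the frequency distribution and does not depend on the layout.

Assume $M\ge4$. Put $r=M/4$ and $t=(1-q)/q$, let $Z$ be Poisson with mean $r$, and define

$$a(k)=\frac{1-(-t)^k\Pr(Z\ge k)}{1-(1-q)e^{-r}}.$$

> **Algorithm THINCOLLAPSE**
>
> 1. *Sample.* Read each block with probability $q$.
> 2. *Thin and collapse.* For a parameter $s>0$, keep each sampled tuple with probability $1-e^{-s}$. Let $K_v$ be the number of sampled blocks in which $v$ survives.
> 3. *Extrapolate.* Let $\hat\Phi(s)$ be the expectation of $\sum_va(K_v)$ over the thinning, with the sample held fixed.
> 4. *Distribution.* Take the coefficients $c_i$ of Lemma 3 for $k=\lceil M/32\rceil$. Round $\hat D(x)=\sum_ic_i\hat\Phi(i/x)$ to $\hat\lambda$.
> 5. *Entropy.* With $h(y)=1-e^{-y}$, return $\hat H=\frac1n\int_0^{nN}\hat\Phi(1/x)\,dx-\ln N-c_h$.

Figure 1: Estimation for a categorical column

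Since $a(0)=0$, Step 3 involves only the sampled values.

### 3.3 Formal Analysis

**LEMMA 1.** *We have $|a(k)|\le4N^{1/4}$ for all $k$. If $K\sim\operatorname{Bin}(m,q)$, then $Ea(K)=1$ for $m=1$, and $|Ea(K)-1|\le4e^{-M/8}$ for $m\ge2$.*

PROOF. The denominator of $a$ exceeds $1/2$, because $r\ge1$. As $t\ge1$,

$$t^k\Pr(Z\ge k)\le Et^Z=e^{r(t-1)}\le N^{1/4}.$$

This proves the first claim. For $m\ge1$, the numerator of $a(K)$ has mean $1-\beta_m$, where

$$\beta_m=(1-q)^m\,E\sum_{k\le Z}(-1)^k\binom mk=(1-q)^m\,E\Big[(-1)^Z\binom{m-1}Z\Big]=(1-q)^me^{-r}L_{m-1}(r).$$

Here $L_j$ is the Laguerre polynomial. The classical bound $|L_j(r)|\le e^{r/2}$ for $r\ge0$ gives $|\beta_m|\le e^{-M/8}$. The remaining claims follow from $Ea(K)=(1-\beta_m)/(1-\beta_1)$. □

**LEMMA 2.** *For every layout and every $i\ge1$,*

$$\int_0^{nN}E|\hat\Phi(i/x)-\Phi(i/x)|\,dx\le C\,i\,n\,e^{-M/8}.$$

PROOF. Imagine thinning the whole table before sampling, and let $m_v$ be the number of blocks in which $v$ survives. Then

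$$\Pr(m_v\ge1)=1-e^{-sn_v},\qquad \Pr(m_v\ge2)\le\min(1,s^2n_v^2).$$

Given the thinning, $K_v\sim\operatorname{Bin}(m_v,q)$; this is the observation behind COLLAPSE. By Lemma 1, only values with $m_v\ge2$ contribute bias. Hence

$$|E\hat\Phi(s)-\Phi(s)|\le4e^{-M/8}\sum_v\min(1,s^2n_v^2).$$

At $s=i/x$, the right side integrates over $x>0$ to $8ine^{-M/8}$.

Removing one block from the sample changes $K_v$ only for values that survive in that block. Their expected number is at most $b\min(1,s)$. So $\hat\Phi(s)$ changes by at most $8N^{1/4}b\min(1,s)$, and Efron–Stein gives

$$\operatorname{sd}(\hat\Phi(s))\le8nN^{-1/4}\min(1,s).$$

At $s=i/x$, the integral of this bound up to $nN$ is at most $8inN^{-1/4}(1+\ln(nN))\le CinN^{-1/8}$. Finally, $N^{-1/8}\le e^{-M/8}$. □

The quadratic factor $s^2n_v^2$ matters here. It makes the bias integrable over all frequency scales, so that the bias contains no factor $\ln b$.

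**LEMMA 3.** *For every $k\ge1$ there is a function $g(y)=\sum_{i=1}^{k+2}c_i(1-e^{-iy})$ with $\varepsilon(g)\le C/k$ and $\sum_ii|c_i|\le Ce^{2k}$.*

PROOF. Write $u=1-e^{-y}=(1-\cos\theta)/2$ with $\theta\in[0,\pi]$, and let $\theta_0$ correspond to $y=1$. Extend $\varphi(\theta)=u^{-2}\mathbf 1[\theta>\theta_0]$ to an even $2\pi$-periodic function. It takes values in $[0,3]$ and is Lipschitz between its jumps.

Let $P$ be the convolution of $\varphi$ with the Jackson kernel. This kernel is an even probability density on $[-\pi,\pi]$, is a trigonometric polynomial of degree at most $k$, and has second moment at most $C/k^2$. Thus $P$ is a polynomial in $u$ of degree at most $k$, with $0\le P\le3$. For $\theta\in[0,\pi]$, Chebyshev's inequality gives

$$|P-\varphi|\le C/k+C\min\{1,\;k^{-2}(\theta-\theta_0)^{-2}\}.$$

Set $g=u^2P$, so that $\varepsilon(g)=\int|P-\varphi|\,(u/y)^2dy$. The measure $(u/y)^2dy$ has mass at most $2$, and has bounded density with respect to $\theta$ near $\theta_0$. Hence $\varepsilon(g)\le C/k$.

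As a polynomial in $z=e^{-y}$, $g$ has degree at most $k+2$ and vanishes at $z=1$, so it has the stated form. It is bounded by $3$ on $[0,1]$, so its coefficients in the Chebyshev basis $T_i(2z-1)$ are at most $6$ in absolute value. The absolute coefficients of $T_i(2z-1)$ sum to $T_i(3)\le6^i$. Thus $\sum_i i|c_i|\le Ck6^k\le Ce^{2k}$. □

**THEOREM 1.** *Let $q\le1/2$, $M\ge4$ and $\ln b\le N^{1/8}$, with $N$ large. On every table and every layout, THINCOLLAPSE satisfies*

$$E\operatorname{Err}(\hat\lambda)\le\frac{C}{q\ln N},\qquad E|\hat H-H|\le CN^{-q/8}.$$

PROOF. We have $\sum_ic_i\Phi(i/x)=\sum_vg(n_v/x)$. By (1), (2) and Lemmas 2 and 3,

$$E\operatorname{Err}(\hat\lambda)\le C/k+Ce^{2k-M/8}\le C/M+Ce^{-M/16}\le C/M.$$

The entropy bound follows from (3) and Lemma 2 with $i=1$. □

## 4. VECTOR COLUMNS

### 4.1 Problem Formulation

Now each tuple holds a unit vector, in any finite dimension. Let $A_j$ be the sum of $\xi\xi^*$ over the vectors $\xi$ of block $j$, and let $A=\sum_jA_j$. Then $\operatorname{tr}A_j=b$ and $\operatorname{rank}A\le n$.

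Let $\lambda$ list the nonzero eigenvalues of $A$ in decreasing order, padded with zeros to length $n$. Define $\operatorname{Err}$ and $H$ as before. Equations (1)–(3) still hold.

The vector $\lambda/n$ gives the share of each uncentered principal component. The number $e^H$ is the Vendi score [7], an effective count of distinct values that accounts for similarity. A categorical column is the special case in which distinct values are orthogonal vectors.

The argument of Section 3 rests on the factorization of $e^{-sn_v}$ over blocks. This fails for $e^{-sA}$, because the $A_j$ need not commute.

### 4.2 Proposed Solution: CAPWEIGHT

Let $A_j^\tau$ be $A_j$ with every eigenvalue above $\tau$ lowered to $\tau$, and put $A^\tau=\sum_jA_j^\tau$. For a categorical column and $\tau=1$, this is exactly COLLAPSE.

We also give each block an independent complex weight. Put $\rho=1+2/q$. An unsampled block gets $w_j=0$. A sampled block gets $w_j=\rho e^{\mathrm i\theta}$, where $\theta\in[-\pi,\pi]$ has density

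$$\frac1{2\pi}\Big(1+\frac2q\sum_{k\ge1}\rho^{-k}\cos k\theta\Big).$$

This is nonnegative because $\sum_{k\ge1}\rho^{-k}=q/2$. Direct integration gives

$$Ew_j^k=1\ \ (k\ge1),\qquad |w_j|\le3/q,\qquad E|w_j|^2\le9/q.\tag{4}$$

Every monomial in the weights therefore has mean one. Since the weights are bounded, expanding in a power series shows that

$$E\operatorname{tr}g\Big(\sum_jw_jX_j\Big)=\operatorname{tr}g\Big(\sum_jX_j\Big)\tag{5}$$

for every entire function $g$ and all matrices $X_j$.

Say that $g$ has *bandwidth* $\Omega$ if $g(0)=0$ and $g(y)=\int_{[0,\Omega]}\cos(\omega\sqrt y)\,d\mu(\omega)$ for a real signed measure $\mu$ of finite total variation $|\mu|$. Such a function is entire. Write $V(g)=\int_0^\infty|g'|$.

> **Algorithm CAPWEIGHT**
>
> 1. *Sample.* Read each block with probability $q$, and draw the weights.
> 2. *Cap and weight.* For $g$ of bandwidth $\Omega$, put $\Lambda=M/(120\Omega^2)$. Let $\Psi_g(x)=\operatorname{Re}\operatorname{tr}g\big(x^{-1}\sum_jw_jA_j^{\Lambda x}\big)$ for $x\ge1/N$, and $\Psi_g(x)=0$ otherwise.
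> 3. *Spectrum.* Take $g$ from Lemma 7 with $\Omega=M^{1/3}$. Round $\Psi_g$ to $\hat\lambda$.
> 4. *Entropy.* Take $h$ from Lemma 7. Return $\hat H=\frac1n\int_0^{nN}\Psi_h(x)\,dx-\ln N-c_h$.

Figure 2: Estimation for a vector column

The output depends only on inner products between sampled tuples, so the vectors may be specified by a kernel.

### 4.3 Formal Analysis

We first bound the effect of capping.

**LEMMA 4.** *If $g$ is continuously differentiable and $g(0)=0$, then*

$$\int_0^\infty|\operatorname{tr}g(A^{\Lambda x}/x)-\operatorname{tr}g(A/x)|\,dx\le V(g)\,n/\Lambda.$$

PROOF. Let $\nu(\tau)$ count the eigenvalues above $\tau$ over all the $A_j$. Then $\operatorname{rank}(A-A^\tau)\le\nu(\tau)$. By interlacing, the eigenvalue counting functions of $A$ and $A^\tau$ differ by at most $\nu(\tau)$ everywhere.

A positive semidefinite $X$ with counting function $D$ satisfies $\operatorname{tr}g(X)=\int_0^\infty g'D$. So the integrand in the lemma is at most $V(g)\nu(\Lambda x)$. Finally, $\int_0^\infty\nu=\sum_j\operatorname{tr}A_j=n$. □

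The main difficulty is the variance, since the weighted sum is not Hermitian and its weights are large. The next lemma controls it with no dependence on the dimension or on $\|A\|$.

**LEMMA 5.** *Let $X_1,\dots,X_N$ satisfy $0\preceq X_j\preceq\tau I$. Let $s\in\mathbb C$ satisfy $\operatorname{Re}(1/s)\ge60\tau/q$, and let $X_0$ be any fixed matrix with $\|sX_0\|\le1/20$. Then, for every unit vector $\xi$,*

$$E\Big\|\exp\Big(-s\Big(X_0+\sum_{j\ge1}w_jX_j\Big)\Big)\xi\Big\|^2\le2.$$

PROOF. Work in the Hilbert space of square-integrable vector-valued functions of the weights, with inner product linear in the second argument. Let $P_j$ average over $w_j$, and let $P_j^\perp=I-P_j$. These are commuting orthogonal projections.

For $t\in[0,1]$ put $\gamma=2-t$ and $W=\prod_j(P_j+\gamma P_j^\perp)$. Let $W_j$ be the same product with factor $j$ omitted. Define

$$\psi(t)=\exp\Big(-ts\Big(X_0+\sum_jw_jX_j\Big)\Big)\xi,\qquad F(t)=\langle W\psi,\psi\rangle.$$

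Then $F(0)=1$, because $\psi(0)$ is constant, and $F(1)$ is the quantity to be bounded. Differentiating,

$$F'=-\sum_j\langle W_jP_j^\perp\psi,\psi\rangle-2\operatorname{Re}\langle W\psi,sX_0\psi\rangle-2\sum_j\operatorname{Re}\langle W\psi,sw_jX_j\psi\rangle.$$

The middle term is at most $F/10$, because $X_0$ commutes with $W$.

Fix $j$, and put $\alpha=X_j^{1/2}W_j^{1/2}P_j\psi$ and $\beta=X_j^{1/2}W_j^{1/2}P_j^\perp\psi$. Since $W_j$ commutes with multiplication by $w_j$,

$$\langle W\psi,w_jX_j\psi\rangle=\langle\alpha+\gamma\beta,\;w_j(\alpha+\beta)\rangle.$$

The function $\alpha$ does not depend on $w_j$. By (4), $\langle\alpha,w_j\alpha\rangle=\|\alpha\|^2$ and $\||w_j|\alpha\|\le3q^{-1/2}\|\alpha\|$. As $\gamma\le2$, the $j$th term of the last sum contributes to $F'$ at most

$$-2\operatorname{Re}s\,\|\alpha\|^2+\frac{18|s|}{\sqrt q}\|\alpha\|\|\beta\|+\frac{12|s|}q\|\beta\|^2\le\Big(\frac{81|s|^2}{2q\operatorname{Re}s}+\frac{12|s|}q\Big)\|\beta\|^2.$$

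By assumption, $|s|\le|s|^2/\operatorname{Re}s\le q/(60\tau)$. The contribution is therefore at most $\|\beta\|^2/\tau\le\langle W_jP_j^\perp\psi,\psi\rangle$, and the first sum cancels it. Hence $F'\le F/10$ and $F(1)\le e^{1/10}$. □

**LEMMA 6.** *Let $B=\sum_jw_jA_j^\tau$. If $M\ge4$ and $\omega^2\tau\le M/120$, then*

$$\operatorname{sd}(\operatorname{tr}\cos(\omega\sqrt B))\le C\omega^2nN^{-1/3}.$$

*The cosine is defined by its power series in $B$.*

PROOF. First let $\operatorname{Re}(1/s)\ge60\tau/q$, and put $B_j=B-w_jA_j^\tau$. Then

$$\operatorname{tr}e^{-sB}-\operatorname{tr}e^{-sB_j}=-sw_j\int_0^1\operatorname{tr}\big(A_j^\tau e^{-s(B_j+tw_jA_j^\tau)}\big)\,dt.$$

Condition on $w_j$ and expand the trace in an eigenbasis of $A_j^\tau$. Apply Lemma 5 with $X_0=tw_jA_j^\tau$ and $X_j=0$. It shows that the trace under the integral has root mean square at most $\sqrt2\,b$. Efron–Stein and (4) now give

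$$\operatorname{sd}(\operatorname{tr}e^{-sB})^2\le18|s|^2n^2/(qN).\tag{6}$$

Let $\Gamma_0$ be the vertical line $\operatorname{Re}\zeta=(\ln N)/8$. Laplace's formula states that $\frac1{2\pi\mathrm i}\int_{\Gamma_0}e^\zeta\zeta^{-k-1/2}d\zeta=1/\Gamma(k+\tfrac12)$. Summing the absolutely convergent series over $k\ge1$ yields

$$\cos(\omega\sqrt B)-I=\frac{\sqrt\pi}{2\pi\mathrm i}\int_{\Gamma_0}e^\zeta\zeta^{-1/2}\big(e^{-\omega^2B/(4\zeta)}-I\big)\,d\zeta.$$

We may assume $\omega\ne0$. On this line, $s=\omega^2/(4\zeta)$ satisfies $\operatorname{Re}(1/s)=\ln N/(2\omega^2)\ge60\tau/q$. By (6) and Minkowski's inequality, the standard deviation is at most

$$CN^{1/8}\omega^2n(qN)^{-1/2}\int_{\Gamma_0}|\zeta|^{-3/2}|d\zeta|.$$

The integral is bounded, and $qN\ge N/\ln N$. □

**LEMMA 7.** *There is a fixed bounded function $h$ of bandwidth $1$ with $h(y)=y+O(y^2)$ and $V(h)<\infty$. For every $\Omega\ge1$, there is a function $g$ of bandwidth $\Omega$ with $\varepsilon(g)\le C/\Omega$, $V(g)\le C$ and $|\mu|\le C\Omega$.*

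PROOF. Fix an even Schwartz probability density $\kappa$ whose Fourier transform is nonnegative and supported in $[-1/3,1/3]$. For example, normalize the square of the transform of a smooth, even, nonnegative bump supported in $[-1/6,1/6]$. Put $J(u)=1-\kappa(u)/\kappa(0)$. Then $0\le J\le1$, $J(u)\le Cu^2$ and $J''(0)>0$. The function $h(y)=2J(\sqrt y)/J''(0)$ has the required properties.

Let $Y$ have density $\kappa$, and define

$$G(u)=\Pr(|u+Y/\Omega|>1),\qquad g(u^2)=G(u)J(\Omega u)^2.$$

The Fourier transform of $1-G$ is bounded by $2$ and supported in $[-\Omega/3,\Omega/3]$. Thus $G$ and $J(\Omega\,\cdot)$ are transforms of even real measures on that interval, with total variations at most $C\Omega$ and $2$. This gives the bandwidth and the bound on $|\mu|$. Each factor lies in $[0,1]$ and has variation at most $C$, so $V(g)\le C$.

It remains to bound $\varepsilon(g)=2\int_0^\infty|g(u^2)-\mathbf 1[u>1]|\,u^{-3}du$. For $u\le1/2$ we have $G(u)\le\Pr(|Y|>\Omega/2)\le C\Omega^{-5}$, so $g(u^2)\le Cu^4/\Omega$. For $u>1/2$,

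$$|g(u^2)-\mathbf 1[u>1]|\le\Pr(|Y|\ge\Omega|u-1|)+2\kappa(\Omega u)/\kappa(0).$$

Each range contributes at most $C/\Omega$. □

**THEOREM 2.** *Let $q\le1/2$, $M\ge4$ and $\ln b\le N^{1/8}$, with $N$ large. On every column of unit vectors, in every dimension and layout, CAPWEIGHT satisfies*

$$E\operatorname{Err}(\hat\lambda)\le\frac C{(q\ln N)^{1/3}},\qquad E|\hat H-H|\le\frac C{q\ln N}.$$

PROOF. Let $g$ have bandwidth $\Omega$. For $x\ge1/N$, equation (5) gives $E\Psi_g(x)=\operatorname{tr}g(A^{\Lambda x}/x)$. Lemma 6 applies with $\tau=\Lambda x$ and frequencies up to $\Omega/\sqrt x$. It gives

$$\operatorname{sd}(\Psi_g(x))\le C\Omega^2|\mu|\,nN^{-1/3}/x.$$

For $x<1/N$, use $|\operatorname{tr}g(A/x)|\le nV(g)$. Together with Lemma 4 and $\ln(nN^2)\le2N^{1/8}$, these bounds yield

$$\frac1n\int_0^{nN}E|\Psi_g(x)-\operatorname{tr}g(A/x)|\,dx\le V(g)\Big(\frac{120\Omega^2}M+\frac1N\Big)+C\Omega^2|\mu|N^{-1/5}.$$

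For $h$, the right side is at most $C/M$, and (3) gives the entropy bound. For $g$ with $\Omega=M^{1/3}$, it is at most $CM^{-1/3}$, since $M\le\ln N$. Also $\varepsilon(g)\le CM^{-1/3}$, so (1) and (2) complete the proof. □

## 5. LOWER BOUNDS

### 5.1 Categorical Columns

We encode the difference between two hard families of tables as a polynomial. Let $\|Q\|$ be the sum of the absolute coefficients of $Q(u)$. This norm is submultiplicative.

**LEMMA 8.** *Let $1/\ln N\le p\le3/4$ and $M'=p\ln N$. There is a nonzero real polynomial $Q$ of degree at most $C\ln^2N$, with $Q(1)=Q'(1)=0$, such that*

$$\|Q'\|\le CM'\|Q\|,\qquad \|Q(1-p+pu)\|\le\frac{\|Q\|}{N^2},\qquad \int_0^\infty\frac{Q(e^{-s})}{s^2}\,ds\ge e^{-CM'}\|Q'\|.$$

PROOF. Let $p_0$ be a small absolute constant, fixed below. If $p\ge p_0$, take $Q=(1-u)^T$ with $T=\lceil7\ln N\rceil\le CM'$. Then $\|Q\|=2^T$, $\|Q'\|=T2^{T-1}$ and $\|Q(1-p+pu)\|=(2p)^T$. The integral is at least $2^{-T}$. All the claims follow.

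Suppose $p<p_0$, and put $k=\lfloor1/(20p)\rfloor$. Define

$$S=\{2,3\}\cup\{i^2:0\le i\le k\},\qquad \pi_x=\prod_{x'\in S\setminus\{x\}}(x-x'),\qquad Q_0(u)=\sum_{x\in S}\frac{\pi_0}{\pi_x}u^x.$$

Then $Q_0(0)=1$. The divided difference on $S$ annihilates polynomials of degree at most $k+1$, so $Q_0$ has a zero of order $k+2$ at $1$. It has $k+3$ terms, so by Descartes' rule it has no other positive zero. In particular, $Q_0\ge0$ on $[0,1]$.

For $i\ge1$, the coefficient of $u^{i^2}$ has absolute value

$$\frac{12\,(k!)^2}{(k-i)!\,(k+i)!\,|(i^2-2)(i^2-3)|}\le\frac{12}{|(i^2-2)(i^2-3)|}.$$

For $x\in\{2,3\}$, the coefficient of $u^x$ has absolute value $(6/x)\prod_{i=1}^k|1-x/i^2|^{-1}\le C$. Hence $\|Q_0\|$ and $\|Q_0'\|$ are at most an absolute constant $C_0$. Taylor expansion at $1$ gives

$$\|Q_0(1-p+pu)\|\le C_0\sum_{l\ge k}\frac{(2pk^2)^l}{l!}\le C_0\sum_{l\ge k}(e/10)^l\le e^{-1/(40p)},$$

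provided $p_0$ is small enough.

Let $T=\lceil80M'\rceil$. We have $\|Q_0^{2T}\|\ge1$ and $\|Q_0^T\|\le C_0^T$. So some integer $t\in(T,2T]$ satisfies $\|Q_0^{t-1}\|\le C_0\|Q_0^t\|$. Take $Q=Q_0^t$. Its degree is at most $2Tk^2\le C\ln^2N$, and

$$\|Q'\|\le tC_0\|Q_0^{t-1}\|\le2TC_0^2\|Q\|.$$

Also, $\|Q(1-p+pu)\|\le e^{-T/(40p)}\le N^{-2}\le N^{-2}\|Q\|$. Finally, $Q_0\ge1/2$ on $[0,1/(2C_0)]$. The integral is therefore at least $c\,2^{-2T}$, while $\|Q'\|\le2TC_0^{2T}$. □

**THEOREM 3.** *For large $N$, every $b$ and every $q\le1/2$, all estimators based on the block-level sample satisfy*

$$\sup E\operatorname{Err}(\hat\lambda)\ge c\min\{1,1/M\},\qquad \sup E|\hat H-H|\ge ce^{-CM},$$

*where the suprema are over categorical tables.*

PROOF. A smaller sample can be simulated from a larger one, so assume $M\ge1$. Apply Lemma 8 with $p=3q/2$. Write $Q=\sum_m\delta_mu^m$, and let $\delta_m^\pm$ be the positive and negative parts of $\delta_m$. From $Q(1)=Q'(1)=0$ we get $\|Q\|\le2\|Q'\|$ and $\sum_mm\delta_m^\pm=\|Q'\|/2$. Put $\eta=2(N+N^{3/4})/\|Q'\|$.

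*The tables.* Form a random multiset $U^\pm$ as follows. Independently for each $m\ge1$, include $\operatorname{Poisson}(\eta\delta_m^\pm)$ distinct values of multiplicity $m$. The counting function of $U^\pm$ has mean $D^\pm(x)=\eta\sum_{m>x}\delta_m^\pm$, whose integral is $N+N^{3/4}$.

At each $x$ the count is Poisson with mean at most $2N$, and it vanishes for $x\ge C\ln^2N$. So with probability $1-o(1)$, the counting function is within $N^{3/4}$ of $D^\pm$ in $L^1$. On this event, $N\le|U^\pm|\le N+2N^{3/4}$.

Choose $N$ elements of $U^\pm$ in random order, and fill one block with $b$ copies of each. Name the values by a random injection into $\{1,\dots,N\}$. The counting function of $\lambda/b$ is then within $3N^{3/4}$ of $D^\pm$. Outside the event, use any fixed table.

*The samples are indistinguishable.* The block sample has size $R\sim\operatorname{Bin}(N,q)$. Apart from uniformly random names and positions, it reveals only the pattern of equalities among $R$ elements drawn without replacement from $U^\pm$. This pattern can be simulated from a rate-$p$ Bernoulli sample of $U^\pm$, which has at least $R$ elements with probability $1-o(1)$.

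In that Bernoulli sample, the numbers of values seen $1,2,\dots$ times are independent Poisson variables. Their means under $U^+$ and $U^-$ differ in total by at most

$$\eta\,\|Q(1-p+pu)\|\le8/N.$$

The two distributions of block samples are therefore at total variation distance $o(1)$.

*The frequency distributions are separated.* Each $\delta_m$ is a difference of consecutive tail sums, and $\sum_m\delta_m=0$. Hence

$$\int_0^\infty|D^+-D^-|\ge\eta\|Q\|/2\ge cN/M.$$

This is much larger than $N^{3/4}$. An estimator with expected error below a small multiple of $1/M$ would, by Markov's inequality, distinguish the two distributions with probability at least $2/3$. This proves the first bound.

*The entropies are separated.* With probability $1-o(1)$, the entropy is within $3N^{-1/4}\ln N$ of $\ln N-(\eta/N)\sum_m\delta_m^\pm\,m\ln m$. By the identity

$$m\ln m=\int_0^\infty\big(e^{-ms}-1+m(1-e^{-s})\big)s^{-2}ds,$$

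these two centers differ by $(\eta/N)\int_0^\infty Q(e^{-s})s^{-2}ds\ge e^{-CM}$. If $e^{-CM}\ge N^{-1/5}$, the same testing argument applies.

Otherwise, compare a constant column with one in which a single block is filled with a different value. Their entropies differ by at least $1/N\ge e^{-5CM}$, and their samples coincide with probability at least $1/2$. □

The expected profiles of $U^+$ and $U^-$ also differ by $\Omega(N/M)$ in $\ell_1$. So the construction shows that the profile bound of [11] is tight for all $q\le1/2$.

### 5.2 Vector Columns

Theorem 3 applies to vector columns as well. Together with Theorems 1 and 2, it shows that each of our four problems admits vanishing worst-case error exactly when $q\ln N\to\infty$. The rates can nevertheless differ greatly. For constant $q$, categorical entropy has polynomially small error, and vector entropy does not.

**THEOREM 4.** *For large $N$, every $b$ and every $q\le1/2$, each estimator has $E|\hat H-H|\ge c/\ln^3N$ on some column of unit vectors in $\mathbb R^N$.*

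PROOF. Let $k=\lceil2\log_2N\rceil$. Form $\lfloor N/k\rfloor$ groups of $k$ blocks, in mutually orthogonal $k$-dimensional subspaces. Give each remaining block a private direction. Block $i$ of a group holds $b$ copies of $(e_i+\sigma_ie_{i+1})/\sqrt2$, with indices modulo $k$.

In each group, draw the signs $\sigma_i$ uniformly subject to their product being $\sigma$. The same $\sigma\in\{\pm1\}$ is used for all groups. Any $k-1$ signs of a group are independent and uniform. So the sample reveals nothing about $\sigma$ unless it contains a whole group, which has probability at most $N2^{-k}\le1/N$.

After division by $b$, the eigenvalues of a group are $1+\cos((2\pi l+\phi)/k)$ for $0\le l<k$. Here $\phi=0$ if $\sigma=1$, and $\phi=\pi$ otherwise. For $j\ge2$, the $j$th cosine coefficient of $(1+\cos\theta)\ln(1+\cos\theta)$ is

$$a_j=\frac{2(-1)^j}{j(j^2-1)}.$$

The averages of this function over the two sets of angles therefore differ by $|2\sum_{t\text{ odd}}a_{tk}|\ge4/k^3$. At least half of the blocks lie in groups, so the two entropies differ by at least $2/k^3$. The testing argument above completes the proof. □

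## 6. CONCLUSIONS

For $b\le N$, a block-level sample estimates the whole frequency distribution as well, in the worst case and up to a constant, as a uniform sample of the same fraction. The threshold of $N/\log N$ blocks persists for vector columns in any dimension.

The exact rates for vector columns remain open. Our guarantees are asymptotic, the constants have not been optimized, and we have not evaluated the algorithms experimentally.

## 7. REFERENCES

[1] A. Andoni, P. Indyk, K. Onak, and R. Rubinfeld. External sampling. In *Proc. ICALP*, 2009.

[2] R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, and A. Ray. Sublinear time eigenvalue approximation via random sampling. arXiv:2109.07647.

[3] M. Charikar, S. Chaudhuri, R. Motwani, and V. Narasayya. Towards estimation error guarantees for distinct values. In *Proc. PODS*, 2000.

[4] S. Chaudhuri, G. Das, and U. Srivastava. Effective use of block-level sampling in statistics estimation. In *Proc. SIGMOD*, 2004.

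[5] E. Cohen. HyperLogLog hyperextended: Sketches for concave sublinear frequency statistics. In *Proc. KDD*, 2017.

[6] E. Eriksson. The unseen species problem revisited. arXiv:2602.08769.

[7] D. Friedman and A. B. Dieng. The Vendi score: A diversity evaluation metric for machine learning. *Trans. Machine Learning Research*, 2023.

[8] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97, 1975.

[9] Y. Han, J. Jiao, and T. Weissman. Local moment matching. In *Proc. COLT*, 2018. arXiv:1802.08405.

[10] J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory*, 61, 2015.

[11] S. Jana, Y. Polyanskiy, and Y. Wu. Extrapolating the profile of a finite population. In *Proc. COLT*, 2020. arXiv:2005.10561.

[12] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 45, 2017.

[13] S. Narayanan, V. Rozhoň, J. Tětek, and M. Thorup. Instance-optimality in I/O-efficient sampling and sequential estimation. In *Proc. FOCS*, 2024. arXiv:2410.14643.

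[14] A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 113, 2016.

[15] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

[16] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 18, 1989.

[17] G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *Proc. STOC*, 2011.

[18] D. Weingarten. Complex probabilities on $\mathbb R^N$ as real probabilities on $\mathbb C^N$ and an application to path integrals. *Phys. Rev. Lett.*, 89, 2002.

[19] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62, 2016.
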